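# Scalarized Q-Learning Needs Linear Preferences and Matched Learning Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize when Q-learning with a vector of rewards converges. The algorithm keeps one value table per reward channel, and every channel bootstraps from the action that maximizes a scalar score of the value vector. Convergence is known when the score is a weighted sum and the channels share one learning rate. We prove that, among monotone piecewise smooth scores, both conditions are necessary at every discount factor, up to an increasing transformation of the score and channels of weight zero. With a shared rate and any other score, there is a five-state problem on which the algorithm almost surely fails to converge from every initialization. With a weighted sum and two different rates, however close, it oscillates forever on a deterministic problem with a unique optimal policy. We also find the size of this second failure. If the rates differ by a factor $\kappa$ and $H=1/(1-\gamma)$, the worst-case asymptotic error is $\Theta(\min\{H,(\kappa-1)H^{3/2}\})$.

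## 1 Introduction

Many reinforcement learning (RL) problems have several sources of reward. An agent may trade progress against safety, serve several users, or add an exploration bonus to its task reward. A common approach learns one action-value function per source and combines the estimates only when an action must be chosen. The resulting update looks like Q-learning, and one would like it to inherit the convergence guarantee of Q-learning (Tsitsiklis, 1994).

One difficulty is that the combination is often nonlinear. Examples include the Chebyshev score (Van Moffaert et al., 2013), the generalized Gini score (Siddique et al., 2020), and Nash welfare (Fan et al., 2023). Such scores do not commute with the Bellman backup (Roijers et al., 2013), and the learned policy can be suboptimal and, in experiments, unstable (Vamplew et al., 2022). These findings do not determine whether the estimates converge to *some* limit as the step size decays. Indeed, Fan et al. (2023) state a convergence theorem for nonlinear welfare functions.

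A second difficulty arises even for a plain sum. Channels that are stored and trained separately need not learn at the same speed. Their speeds do not affect the fixed points of the update, so a mismatch may appear harmless. The existing convergence arguments nevertheless need equal rates. To our knowledge, it has not been determined whether this reflects the algorithm or only its analysis.

This paper settles both questions. We give a necessary and sufficient condition on the score and the rates for convergence on all finite problems. For weighted sums, we then determine the worst-case error caused by unequal rates up to an absolute constant. A relative mismatch is harmless in the worst case precisely when it is small compared with $\sqrt{1-\gamma}$.

## 2 Scalarization

We consider a finite Markov decision process (MDP) with bounded, possibly random rewards in $\mathbb R^L$. Each coordinate is a *channel*. We fix a discount factor $\gamma\in(0,1)$ and write $H=1/(1-\gamma)$. Value vectors are compared by a *score* $u:\mathbb R^L\to\mathbb R$, and learning uses deterministic step sizes $\alpha_t$. Two assumptions hold throughout.

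**Assumption 1.** *The score $u$ is locally Lipschitz and nondecreasing in each coordinate. On an open set $\Omega$ of full Lebesgue measure, it is twice continuously differentiable with $\nabla u\ne0$.*

**Assumption 2.** *The step sizes satisfy $\frac12\ge\alpha_0\ge\alpha_1\ge\cdots$, $\sum_t\alpha_t=\infty$, $\sum_t\alpha_t^2<\infty$, and $\alpha_{t+1}/\alpha_t\to1$.*

Assumption 1 covers weighted sums, Chebyshev scores $\min_j w_j(x_j-z_j)$, generalized Gini scores, and sums of smooth functions with positive derivatives. Assumption 2 covers $\alpha_t=\frac12(t+1)^{-\omega}$ for $\omega\in(\frac12,1]$.

### 2.1 Base Algorithm

Channel $j$ has relative learning rate $\lambda_j>0$. We normalize $\max_j\lambda_j=1$ and set $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_L)$. The algorithm stores a vector $Q_t(s,a)\in\mathbb R^L$ for each state-action pair. At step $t$, it draws an independent reward $r$ and next state $s'$ for every pair, and computes

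$$
\begin{aligned}
\pi_t(s)&\in\arg\max_a u\big(Q_t(s,a)\big),\\
Q_{t+1}(s,a)&=Q_t(s,a)+\alpha_t\Lambda\Big(r+\gamma Q_t\big(s',\pi_t(s')\big)-Q_t(s,a)\Big).
\end{aligned}\tag{1}
$$

Ties may be broken by any rule that does not look at samples yet to be drawn. The iterates are bounded, because each channel takes convex combinations of its entries and their discounted targets.

We say that *the scores converge* if $u(Q_t(s,a))$ has a limit for every pair. This is weaker than convergence of the vectors, and it does not ask that the limit be optimal. We call a nonzero vector $w$ *single-rate* if all channels with $w_j\neq0$ have the same rate. Equivalently, $w$ is an eigenvector of $\Lambda$.

### 2.2 Nonlinear Preferences

A nonlinear score weighs the channels differently at different value vectors. Two states of one MDP can therefore act like two players with different objectives. Zinkevich et al. (2005) exhibited turn-based games that have no deterministic stationary equilibrium and on which value iteration cycles. Our first construction uses the same mechanism.

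That mechanism alone does not prove nonconvergence. With decaying step sizes, the greedy action may switch ever faster while the values approach those of a randomized policy; see Eshwar et al. (2024) for an example in a related setting. We rule this out by placing an intermediate state between the two decisions, which makes rapid switching unstable.

**Theorem 1.** *Suppose that $\Omega$ contains two points whose gradients are single-rate and not parallel. Then there is a five-state MDP with the following property. For every initial table, with probability one, the greedy policy changes infinitely often and the scores do not converge.*

The MDP does not depend on the step sizes or the tie-breaking rule. When the rates are equal, every nonzero gradient is single-rate. The proof is in Appendix A.

## 3 Channel Learning Rates

Linear scores have been studied under the name of reward decomposition. Russell and Zimdars (2003) showed that the channels should bootstrap from a common action rather than from their own greedy actions. Laroche et al. (2017) and Juozapaitis et al. (2019) studied the version in which the common action is greedy for the sum. Fatemi and Tavakoli (2022) allow general weights and a separate value mapping for each channel, and explicitly require shared learning rates.

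The basic step in these analyses is to add the channel updates. If $u(x)=w\cdot x$ and $\Lambda w=\mu w$, then $w\cdot Q_t$ is ordinary Q-learning with reward $w\cdot r$ and step size $\mu\alpha_t$. With unequal rates, the sum no longer obeys a closed recursion. The unequal case is natural in practice. For example, Badia et al. (2020) use separate networks for extrinsic and intrinsic values, and Kalweit et al. (2019) recommend different rates for the parts of a temporal decomposition.

To see what can go wrong, consider two actions with almost the same total value, one paying in a fast channel and the other in a slow one. When the greedy choice switches to the first, preceding states learn of the fast gain before they learn of the slow loss. Their total value rises temporarily, and this can switch another decision. We arrange decisions in a ring so that the disturbance circulates forever.

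**Theorem 2.** *Suppose that the gradient at some point of $\Omega$ is not single-rate. Then there are an MDP with deterministic transitions and rewards, and an initial table, for which the scores do not converge. If $u$ is linear, this MDP has a unique optimal policy, and the greedy policy is suboptimal infinitely often.*

Again, the example does not depend on the step sizes or the tie-breaking rule. The proof is in Appendix B.

## 4 Scalarization with Arbitrary Learning Rates

### 4.1 Convergence

The two obstructions above are the only ones.

**Theorem 3.** *Fix $\gamma$, $u$, $\Lambda$, and $(\alpha_t)$. The following are equivalent.*

1. *For every finite MDP and initial table, the scores converge with probability one.*
2. *$u(x)=g(w\cdot x)$ for a continuous, strictly increasing $g$ and a single-rate vector $w\ge0$.*

*In this case, $w\cdot Q_t$ converges with probability one to the optimal action-value function of the reward $w\cdot r$.*

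Sufficiency is the known summation argument, and necessity is new. Both are proved in Appendix C.

### 4.2 The Price of a Mismatch

We now take $u(x)=\sum_jx_j$; other weights can be absorbed into the rewards. Let $Q^*$ be the optimal action-value function of the total reward. Let $R_j$ be the largest absolute mean reward in channel $j$, and normalize so that $\sum_jR_j\le1$. Define

$$
\kappa=\frac{\max_j\lambda_j}{\min_j\lambda_j},\qquad \mathcal E=\min\big\{H,\ (\kappa-1)H^{3/2}\big\}.
$$

**Theorem 4.** *For every normalized MDP and initial table, with probability one,*

$$
\limsup_{t\to\infty}\Big\|\sum_jQ_t^{(j)}-Q^*\Big\|_\infty\le4\,\mathcal E .
$$

*Conversely, let $\gamma\ge\frac12$ and $\kappa>1$. There are a normalized deterministic MDP with a unique optimal policy, and an initial table, for which this limit superior is at least $\mathcal E/300$. In that MDP, an action that is suboptimal by $\mathcal E/400$ is greedy infinitely often.*

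Treating the mismatch as an arbitrary bounded perturbation of Q-learning gives only $O((\kappa-1)H^2)$. The correct exponent has a simple explanation. News of a policy change travels $H$ states in about $H$ units of learning time, with a spread of about $\sqrt H$. Its arrival times in two channels differ by about $(\kappa-1)H$, so the relative error is about $(\kappa-1)\sqrt H$. The proof is in Appendix D.

### 4.3 Remarks

**Other selection rules.** The proof of Theorem 1 uses the selection rule only near two points. It therefore shows that the table fails to converge for some rules outside Assumption 1, even with equal rates. For Nash welfare $x_1x_2$, take the points $(1,1)$ and $(1,1/\gamma)$; all rewards in the construction are then nonnegative. For the thresholded lexicographic rule, which maximizes $\min\{x_1,c\}$ first and $x_2$ second, take one point on each side of the threshold.

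**Update schedules.** The classical Q-learning theorem allows general asynchronous schedules, of which (1) is a special case. The summation argument applies to all of them, so Theorem 3 also characterizes when that full guarantee holds. In particular, it fails for Nash welfare. We do not analyze particular trajectory-based schedules, such as that of Fan et al. (2023).

**Initialization and action gaps.** Theorem 2 cannot hold for every initial table: with a linear score and a deterministic MDP, the table of the unique optimal policy is stationary. If every suboptimal action has a gap above $8\mathcal E$, Theorem 4 shows that the greedy policy is eventually optimal. We do not claim that this gap condition is sharp, since our examples contain some much smaller gaps.

## 5 Conclusion

We showed that scalarized Q-learning retains the convergence guarantee of Q-learning exactly when a weighted sum of its channels *is* Q-learning. Nonlinear preferences can prevent convergence from every initialization, and arbitrarily small differences between learning rates can sustain an oscillation. For linear scores, the resulting worst-case error is of order $\min\{H,(\kappa-1)H^{3/2}\}$. The corresponding rate under nonuniform sampling of state-action pairs remains open.

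## Appendix A: Proof of Theorem 1

We begin with a standard comparison result.

**Lemma 1.** *Let $\lambda\in(0,1]$ and $c\in[0,1)$. Suppose that vectors $e_t$ satisfy*

$$
e_{t+1}=e_t+\lambda\alpha_t(cP_te_t-e_t+b_t+\xi_t),
$$

*where the $P_t$ are stochastic matrices, $b_t$ is bounded, and $\xi_t$ is a bounded martingale difference. Then, with probability one,*

$$
\limsup_t\max_ie_t(i)\le\frac{\limsup_t\max_ib_t(i)}{1-c}.
$$

*The symmetric lower bound holds for $\liminf_t\min_ie_t(i)$.*

*Proof.* The series $\sum_t\alpha_t\xi_t$ converges almost surely. Adding the vanishing tail $\lambda\sum_{s\ge t}\alpha_s\xi_s$ to $e_t$ replaces $\xi_t$ by $o(1)$ in the recursion. The largest coordinate $m_t$ then satisfies $m_{t+1}\le(1-(1-c)\lambda\alpha_t)m_t+\lambda\alpha_t(\max_ib_t(i)+o(1))$. Since $\sum_t\alpha_t=\infty$, the claim follows. ∎

We call the scalar case with $c=0$ a *filter* with input $b_t$. Its limit points lie between $\liminf b_t$ and $\limsup b_t$.

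The next lemma is the core of the argument and is proved at the end of this appendix. Write $J(a,b)=(b,-a)$, and let $|\cdot|$ be the Euclidean norm.

**Lemma 2.** *Let $(y_t,v_t)\in\mathbb R^2\times\mathbb R^2$ be adapted to a filtration $(\mathcal F_t)$. Let $\zeta_t$ be $\mathcal F_{t+1}$-measurable, independent of $\mathcal F_t$, and uniform on $\{-1,0,1\}^2$. The following event has probability zero: $(y_t,v_t)\to0$ and, for all large $t$,*

$$
y_{t+1}=y_t+\alpha_tv_t+\alpha_t^2e_t,\qquad v_{t+1}=v_t+\alpha_t(J\sigma_t+40\zeta_t+e'_t),\tag{2}
$$

*where $|e_t|\le1$, $|e_t'|\le\frac14$, and $\sigma_t\in\{-1,1\}^2$ satisfies $\sigma_t^iy_t^i\ge0$ for $i=1,2$.*

**The MDP.** Let $p_1,p_2$ be the two points, with $n_i=\nabla u(p_i)$ and $\Lambda n_i=\mu_in_i$. Since $n_1,n_2$ are linearly independent, there are $b_1,b_2$ with

$$
n_1\cdot b_1=n_2\cdot b_2=0,\qquad n_1\cdot b_2=1,\qquad n_2\cdot b_1=-1.
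$$

For a small $\varepsilon>0$, put $m_i=p_i-\varepsilon b_i$ and $q_i=p_i-2\varepsilon b_i$. Write $i'=3-i$. The states are $s_1,s_2,c_1,c_2$, and an absorbing state with reward zero.

- At $s_i$, the action *stop* pays $q_i$ and leads to the absorbing state.
- At $s_i$, the action *go* pays zero and leads to $c_i$.
- The only action at $c_i$ leads to $s_{i'}$ and pays $p_i/\gamma-\gamma m_{i'}+40\gamma\varepsilon\zeta^in_i/|n_i|^2$, where $\zeta^i$ is uniform on $\{-1,0,1\}$.

Define $X^i=Q(s_i,\text{go})$, $Z^i=Q(s_i,\text{stop})$, $Y^i=\gamma Q(c_i)$, and $V^i=Q(s_i,\pi(s_i))$. Let $y^i=u(X^i)-u(Z^i)$. Let $\sigma^i=1$ if *go* is chosen and $\sigma^i=-1$ otherwise, so that $\sigma^iy^i\ge0$. Then

$$
\begin{aligned}
X^i_{t+1}&=X^i_t+\alpha_t\Lambda(Y^i_t-X^i_t),\\
Y^i_{t+1}&=Y^i_t+\alpha_t\Lambda\big(p_i+\gamma^2(V^{i'}_t-m_{i'})+40\gamma^2\varepsilon\zeta^i_tn_i/|n_i|^2-Y^i_t\big).
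\end{aligned}\tag{3}
$$

The absorbing entry tends to zero, so $Z^i_t\to q_i$. Moreover, $S^i_t=(Z^i_{t+1}-Z^i_t)/\alpha_t$ is deterministic, tends to zero, and has increments $o(\alpha_t)$. Below, estimates written with $O(\cdot)$ hold almost surely for all large $t$. Their constants do not depend on $\varepsilon$, the initial table, or the step sizes.

**The policy never settles.** We have

$$
V^i-m_i=\varepsilon\sigma^ib_i+\mathbf 1\{\sigma^i=1\}(X^i-p_i)+o(1).\tag{4}
$$

Let $\Delta=\limsup_t\max_i\|X^i_t-p_i\|_\infty$. Applying Lemma 1 to each coordinate of (3) gives $\Delta\le\gamma^2(\Delta+O(\varepsilon))$. Hence $X^i,Y^i,Z^i$ are all $p_i+O(\varepsilon)$. For small $\varepsilon$, they eventually lie in a ball inside $\Omega$, and Taylor's theorem gives

$$
y^i=n_i\cdot(X^i-p_i)+O(\varepsilon^2).\tag{5}
$$

By (4), $n_i\cdot(V^i-m_i)=\max\{y^i,0\}+O(\varepsilon^2)$. Put $\bar y_i=\limsup_t\max\{y_t^i,0\}$. Since $n_i$ is an eigenvector of $\Lambda$, projecting either line of (3) onto $n_i$ gives a filter. Doing this for $Y^{i'}$ and $X^{i'}$ yields

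$$
-O(\varepsilon^2)\le n_i\cdot(X^{i'}-p_{i'})\le\gamma^2\bar y_i+O(\varepsilon^2).
$$

Using (4) again, we obtain

$$
I^i:=\gamma^2n_i\cdot(V^{i'}-m_{i'})=\gamma^2\varepsilon(J\sigma)^i+\vartheta^i,\qquad -O(\varepsilon^2)\le\vartheta^i\le\gamma^4\bar y_i+O(\varepsilon^2).\tag{6}
$$

By (3) and (5), the limit points of $y^i$ lie within $O(\varepsilon^2)$ of $[\liminf I^i,\limsup I^i]$.

Suppose that $(J\sigma)^i$ is eventually constant. If it equals $1$, then $\liminf y^i\ge\gamma^2\varepsilon-O(\varepsilon^2)>0$. If it equals $-1$, then $\limsup y^i\le-\gamma^2\varepsilon+\gamma^4\bar y_i+O(\varepsilon^2)$, which forces $\limsup y^i<0$. In both cases, eventually $\sigma^i=(J\sigma)^i$.

Thus, if either decision is eventually constant, then both are, with $\sigma^1=\sigma^2$ and $\sigma^2=-\sigma^1$. This is impossible. Both decisions therefore change infinitely often. In particular, **if the scores converge, then $y_t\to0$.**

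**The scores do not converge.** Setting $\nabla u=0$ outside $\Omega$, define the adapted process

$$
v^i_t=\nabla u(X^i_t)\cdot\Lambda(Y^i_t-X^i_t)-\nabla u(Z^i_t)\cdot S^i_t .
$$

Taylor's theorem and (3) give

$$
\begin{aligned}
y^i_{t+1}-y^i_t&=\alpha_tv^i_t+O(\alpha_t^2\varepsilon^2),\\
\frac{v^i_{t+1}-v^i_t}{\alpha_t}&=\mu_i^2\Big[I^i_t+40\gamma^2\varepsilon\zeta^i_t-n_i\cdot(Y^i_t-p_i)-n_i\cdot(Y^i_t-X^i_t)\Big]+O(\varepsilon^2).
\end{aligned}\tag{7}
$$

Here we used $\nabla u(X^i_t)=n_i+O(\varepsilon)$ and $\nabla u(X^i_{t+1})-\nabla u(X^i_t)=O(\alpha_t\varepsilon)$.

Suppose that $y_t\to0$. Then $v_t\to0$ as well. Otherwise, because its increments are $O(\alpha_t)$, some $v^i$ would stay away from zero with a fixed sign on infinitely many stretches whose step sizes sum to at least a fixed positive number. Then $y^i$ would not be Cauchy.

Now $v^i=\mu_in_i\cdot(Y^i-X^i)+O(\varepsilon^2)$. Together with (5), this shows that the last two terms in the bracket of (7) are $O(\varepsilon^2)$. Also $\bar y_i=0$, so $\vartheta^i=O(\varepsilon^2)$ in (6). After dividing $y^i$ and $v^i$ by $\gamma^2\mu_i^2\varepsilon$, equation (7) becomes (2) with $e_t,e'_t=O(\varepsilon)$. For small $\varepsilon$, Lemma 2 shows that the scores converge with probability zero. ∎

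### Proof of Lemma 2

Instability of high-order relay feedback is classical (Anosov, 1959). We construct a Chetaev-type function, which increases along the dynamics. We then use the scheme of Pemantle (1990), in which noise moves the process away from the equilibrium and drift keeps it away.

**Part 1: An increasing function.** Define

$$
\rho=(|y|^2+|v|^4)^{1/4},\qquad\Phi=v\cdot Jy+\tfrac14\,v\cdot y,\qquad D=\Phi^2+(\rho^3/72)^2,\qquad\Psi=\Phi D^{-1/3},
$$

with $\Psi(0)=0$. The function $\Psi$ is smooth away from the origin, and $\Psi(c^2y,cv)=c\Psi(y,v)$ for $c>0$. Since $|\Phi|\le\frac54\rho^3$, we have $D\le2\rho^6$ and $|\Psi|\le2\rho$.

Let a dot denote the derivative in the direction $\dot y=v$, $\dot v=J\sigma+e'$, with $\sigma,e'$ as in the lemma. Then $|\dot v|\le2$ and $|\dot\rho|\le3$. Using $v\cdot Jv=0$ and $J\sigma\cdot Jy=\sigma\cdot y\ge|y|$, we get

$$
\dot\Phi\ge|y|-\tfrac14|y|-\tfrac12|y|+\tfrac14|v|^2\ge\tfrac14\rho^2.
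$$

Since $2|\Phi|\rho^3/72\le D$, it follows that

$$
\dot\Psi=D^{-1/3}\Big[\Big(1-\frac{2\Phi^2}{3D}\Big)\dot\Phi-\frac{2\Phi\rho^5}{72^2D}\dot\rho\Big]\ge D^{-1/3}\rho^2\Big(\frac1{12}-\frac3{72}\Big)\ge\frac1{32}.
$$

By homogeneity, a step of (2) can be rescaled to start on the compact set $\{\rho=1\}$, where it has length $O(\alpha_t/\rho_t)$. The remainder in Taylor's formula for $\Psi_{t+1}-\Psi_t$ is therefore $O(\alpha_t^2/\rho_t)$ when $\alpha_t/\rho_t$ is small. Hence there is an absolute constant $K$ such that, whenever (2) holds,

$$
\rho_t\ge K\alpha_t\quad\Longrightarrow\quad\Psi_{t+1}-\Psi_t\ge\alpha_t\big(\tfrac1{64}+\xi_t\big).\tag{8}
$$

Here $\xi_t=40\nabla_v\Psi(y_t,v_t)\cdot\zeta_t$, taken to be zero at the origin. This is a martingale difference. It is bounded by an absolute constant $C$, because $\nabla_v\Psi$ is invariant under the rescaling.

**Part 2: Escaping from the origin.** Suppose that $\rho_t<K\alpha_t$, that (2) holds from step $t$ on, and that $\zeta_t=\dots=\zeta_{t+\ell-1}=(1,0)$. Write $a=(40,0)$. Take $\ell$ large, and then $t$ large enough that $\alpha_{t+\ell}/\alpha_t$ is close to one. Summing (2) gives

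$$
v_{t+\ell}=\alpha_t\ell\,(a+\theta),\qquad y_{t+\ell}=\tfrac12(\alpha_t\ell)^2(a+\theta'),\qquad|\theta|,|\theta'|\le3.
$$

For all such $\theta,\theta'$,

$$
2\Phi\big(\tfrac12(a+\theta'),a+\theta\big)\ge400-\tfrac54(240+9)>0.
$$

Homogeneity and compactness give $\Psi_{t+\ell}\ge c\,\alpha_t\ell$ for an absolute $c>0$. Fix $\ell$ so large that $c\ell\ge2K+32C^2$.

The step sizes are nonincreasing. By Hoeffding's lemma, the process

$$
\exp\Big(-\frac1{32C^2\alpha_t}\sum_{s=t+\ell}^{T-1}\alpha_s\big(\tfrac1{64}+\xi_s\big)\Big),\qquad T\ge t+\ell,
$$

is therefore a supermartingale. By the maximal inequality, with conditional probability at least $\frac12$, the sum never falls below $-32C^2\alpha_t$. In that case, induction using (8) gives $\Psi_T\ge2K\alpha_t$, and hence $\rho_T\ge K\alpha_t\ge K\alpha_T$, for all $T\ge t+\ell$. The process then does not tend to zero.

**Part 3: Conclusion.** Let $E_N$ be the event that $(y_t,v_t)\to0$ and (2) holds for all $t\ge N$. Almost surely on $E_N$, we have $\rho_t<K\alpha_t$ infinitely often. Otherwise (8) and the convergence of $\sum_t\alpha_t\xi_t$ would give $\Psi_t\to\infty$.

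At all sufficiently late such times, Part 2 gives $\mathbb P(E_N\mid\mathcal F_t)\le1-9^{-\ell}/2$. By Lévy's zero-one law, however, $\mathbb P(E_N\mid\mathcal F_t)\to1$ almost surely on $E_N$. Hence $\mathbb P(E_N)=0$ for every $N$. ∎

## Appendix B: Proof of Theorem 2

Let $p\in\Omega$ be the given point and $n=\nabla u(p)$. Relabel the channels so that $n_1,n_2>0$ and $\lambda_1>\lambda_2$. In this appendix, $\kappa=\lambda_1/\lambda_2$, and $(a,b)$ stands for $(a,b,0,\dots,0)$. By the implicit function theorem, there is a point $q=p-(d_1,d_2)$ with

$$
u(q)=u(p),\qquad n_1d_1=\delta>0,\qquad n_2d_2=-\nu\delta,\qquad\nu\in[0.9,1.1].
$$

Set

$$
h=\tfrac16\min\{\kappa-1,1\},\qquad W=\kappa-1+2h,\qquad M=\lceil3\kappa\rceil .
$$

These satisfy $(M-1)(1-h)\ge2W$. We will choose an integer $k$ sufficiently large. A quantity is *negligible* if it is $O(e^{-ck})$ for some $c>0$, and $o(1)$ refers to $k\to\infty$. All estimates are uniform in time and in the step sizes.

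**The MDP.** There are $M$ decision states $s_i$, indexed modulo $M$. The action *stop* pays $(1-\gamma)q$ and leads to an absorbing state with the same reward. These entries are initialized at $q$ and never change.

The action *go* starts a path of $k$ transitions from $s_i$ to $s_{i-1}$, through states with one action each. Every transition pays the vector $r$ defined by

$$
(1-\gamma^k)Hr+\gamma^kq=p-\gamma^k(d_1/4,\,0).
$$

If $u$ is linear and the agent stops thereafter, *go* is worse than *stop* by $\gamma^k\delta/4$. Always stopping is then the unique optimal policy.

On the path from $s_i$, write the entry that is $\ell$ transitions away from $s_{i-1}$ as

$$
(1-\gamma^\ell)Hr+\gamma^\ell q+\gamma^\ell(d_1x^\ell_t,\ d_2z^\ell_t).
$$

The case $\ell=0$ is the greedy value vector of $s_{i-1}$, and $\ell=k$ is $Q_t(s_i,\text{go})$. The other channels start at the displayed values and stay there. With $\beta_t=\lambda_1\alpha_t$, update (1) reads

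$$
x^\ell_{t+1}=x^\ell_t+\beta_t(x^{\ell-1}_t-x^\ell_t),\qquad z^\ell_{t+1}=z^\ell_t+\frac{\beta_t}\kappa(z^{\ell-1}_t-z^\ell_t).\tag{9}
$$

We say that a decision state *fires* when it chooses *go*. The inputs $x^0,z^0$ are zero when $s_{i-1}$ does not fire. When it fires, they equal $1+\gamma^k(\tilde x^k-\frac14)$ and $1+\gamma^k\tilde z^k$, where tildes refer to the path from $s_{i-1}$. Starting in $[0,1]$, all variables therefore remain in $[0,2]$, and the inputs are within $2\gamma^k$ of the firing indicator.

The score of *go* minus that of *stop* is $\gamma^k\delta\,G(x^k_t,z^k_t)$, where

$$
G(x,z)=\frac{u\big(p+\gamma^k(d_1(x-\frac14),\,d_2z)\big)-u(p)}{\gamma^k\delta}=x-\tfrac14-\nu z+o(1).\tag{10}
$$

The approximation holds uniformly on $[0,2]^2$, together with first derivatives.

**Paths act as delays.** We define the initial table through a fictitious past. For $t<0$, put $\beta_t=\frac12$, and declare that $s_0$ fires at steps $T_0,\dots,-1$, where $T_0=-1-\lfloor8hk\rfloor$. Nothing else fires in the past. Run (9) from zero with these firing indicators as inputs. The result at $t=0$ is the initial table.

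Define a clock by $\tau_0=0$ and $\tau_{t+1}-\tau_t=\beta_t$. Scan the steps $t-1,t-2,\dots$ and mark step $s$ independently with probability $\beta_s$. By (9), $x_t^\ell$ is the expected input at the $\ell$-th marked step. The same holds for $z_t^\ell$ with probabilities $\beta_s/\kappa$. We use two standard facts.

- **(F1)** Let $\ell\in\{k-1,k\}$. By Chernoff's bound, except with negligible probability, the clock lag from $t$ back to the $\ell$-th mark lies in $[(1-h)k,(1+h)k]$ for $x$, and in $[(\kappa-h)k,(\kappa+h)k]$ for $z$.
- **(F2)** A sum $N$ of independent Bernoulli variables with parameters at most $\frac12$ is unimodal and has variance at least $\mathbb EN/2$. By the Berry–Esseen theorem, $\mathbb EN\ge k-\frac12$ implies $\mathbb P(N<k)\le\frac12+o(1)$, and $k/4\le\mathbb EN\le k$ implies $\mathbb P(N\ge k)\le\frac12+o(1)$.

**The pulse persists.** We construct steps $T_0<T_1<\cdots$. Given $T_j$, define

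$$
\theta_j(t)=\frac{\tau_t-\tau_{T_j}}k,\qquad I_j=\{t:0\le\theta_j(t)<W\},
$$

and let $T_j'$ be the last step with $\theta_j\le4h$. The window $I_j$ belongs to the state $s_j$. The induction hypothesis at stage $j$ is as follows.

1. For $l<j$, we have $1-h\le\theta_l(T_{l+1})\le1$.
2. For $l\le j$, the state $s_l$ fires at all steps from $T_l$ to $T_l'$.
3. Up to step $T_j'$, each state fires only in its own windows among $I_0,\dots,I_j$.

This holds for $j=0$, because $T_0'=-1$. Assume it for $j$. By the choice of $M$, every window of index at most $j+1-M$ lies in the region $\theta_j<-W$.

Let $T>T_j'$, possibly infinite, be the first step at which a state fires outside its windows among $I_0,\dots,I_j$. We consider steps $t>T_j'$ with $\tau_t<\tau_T+(1-h)k$. By (F1), the variables of index $k-1$ and $k$ at such steps depend, up to negligible error, only on inputs before $T$.

*Part 1: Where firing is possible.* By (10), a state does not fire if its $x^k_t$ is negligible. By (F1), firing of $s_i$ therefore requires $1-h\le\theta_l(t)<\kappa+3h$ for some window $I_l$ of $s_{i-1}$ with $l\le j$.

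If $\kappa+h\le\theta_l(t)<\kappa+3h$, the slow channel reads inputs from $T_l,\dots,T_l'$. Then $z^k_t=1+o(1)$ and $G\le\frac34-\nu+o(1)<0$. Hence firing requires

$$
1-h\le\theta_l(t)<\kappa+h .
$$

For $l<j$, this puts $t$ in $I_{l+1}$, which belongs to $s_i$. So the only state that can fire outside its existing windows is $s_{j+1}$, and it can do so only when $\theta_j(t)\ge1-h$.

*Part 2: The next pulse starts.* Consider the path from $s_{j+1}$. For $1-h\le\theta_j(t)\le1+4h$, the slow channel reads inputs from $-W\le\theta_j<0$, where $s_j$ does not fire. Thus $z^{k-1}_t$ and $z^k_t$ are negligible.

Let $N_t$ count the fast marks among steps $T_j,\dots,t-1$, so that $\mathbb EN_t=k\theta_j(t)$. For $1-h\le\theta_j(t)\le1$, (F1) gives

$$
x^\ell_t=\mathbb P(N_t\ge\ell)+\text{negligible},\qquad\ell\in\{k-1,k\}.\tag{11}
$$

Let $t^*$ be the last step with $\theta_j\le1$. If $T>t^*$, then (F2) gives $x^k_{t^*}\ge\frac12-o(1)$. The state $s_{j+1}$ would then fire at $t^*$, outside its earlier windows, which is a contradiction. Hence $1-h\le\theta_j(T)\le1$, and we set $T_{j+1}=T$.

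The steps $T,\dots,T'_{j+1}$ lie in $I_{j+1}$ and satisfy $\theta_j\le1+4h$. They are among the steps under consideration, since $4h<1-h$. Items 1 and 3 now hold at stage $j+1$.

*Part 3: The pulse has no interruptions.* First suppose that $T\le t\le t^*$ and $G\ge0$ at step $t$, as is true at $t=T$. By (10) and (11), $\mathbb P(N_t\ge k)\ge\frac16$. Markov's inequality then gives $\mathbb P(k\le N_t\le12k)\ge\frac1{12}$, while (F2) gives $\mathbb P(N_t\le k-1)\ge\frac13$.

Thus some value at most $k-1$ and some value at least $k$ each have probability at least $1/(144k)$. By unimodality, $\mathbb P(N_t=k-1)\ge1/(144k)$. Equations (9) and (11) give

$$
x^k_{t+1}-x^k_t\ge\frac{\beta_t}{200k},\qquad|z^k_{t+1}-z^k_t|\le\beta_t\cdot\text{negligible}.
$$

By the derivative estimate in (10), $G$ strictly increases. So $s_{j+1}$ fires at all steps from $T$ to $t^*$.

Next suppose that $t^*<t\le T'_{j+1}$. Let $N_t'$ count the fast marks strictly between $T_j'$ and $t$. The inputs are nonnegative, so

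$$
x^k_t\ge1-\mathbb P(N_t<k)-\mathbb P(N_t'\ge k)-o(1).
$$

Here $\mathbb EN_t>k$ and $k/4\le\mathbb EN_t'\le k$, so each probability is at most $\frac12+o(1)$. The two means differ by at least $4hk$, so Chernoff's bound makes at least one of the probabilities negligible. Hence $x^k_t\ge\frac12-o(1)$ and $G\ge\frac15$. This proves item 2 and completes the induction.

At every decision state, $G\ge\frac15$ at some step of each pulse after the first, and $G\le0$ between its windows. The score of *go* therefore does not converge. ∎

## Appendix C: Proof of Theorem 3

Assume statement 1. By Theorem 2, every gradient on $\Omega$ is single-rate. By Theorem 1, all these gradients are parallel. By monotonicity, they are positive multiples of one single-rate vector $w\ge0$.

For $b\perp w$, the derivative of $u$ in direction $b$ vanishes almost everywhere. Since $u$ is locally Lipschitz, it is constant along $b$. Hence $u(x)=g(w\cdot x)$ for a continuous nondecreasing $g$. This function cannot be constant on an interval, because $\nabla u\ne0$ on the dense set $\Omega$. Statement 2 follows.

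Conversely, assume statement 2, with $\Lambda w=\mu w$. Then $\pi_t$ is greedy for $w\cdot Q_t$. Taking the inner product of (1) with $w$ gives ordinary Q-learning with step sizes $\mu\alpha_t$. In a finite discounted MDP with bounded rewards, Q-learning converges almost surely to the optimal action-value function if the step sizes of each pair lie in $[0,1]$, have infinite sum, and have summable squares (Tsitsiklis, 1994). Continuity of $g$ gives statement 1. ∎

## Appendix D: Proof of Theorem 4

The upper bound uses the following estimate. It holds for any sequence of transition matrices, so it can be applied to the realized greedy policies. Its proof, given last, adapts the total-variance argument used by Azar et al. (2013).

**Lemma 3.** *Let $P_t$ be stochastic matrices and $\|r\|_\infty\le R$. For $\lambda\in(0,1]$, define $f_0^\lambda=0$ and*

$$
f^\lambda_{t+1}=f^\lambda_t+\lambda\alpha_t(r+\gamma P_tf^\lambda_t-f^\lambda_t).
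$$

*Then $\|f^\lambda_t-f^1_t\|_\infty\le\sqrt2\,RH^{3/2}\ln(1/\lambda)$ for all $t$.*

Let $P_t$ be the transition matrix on state-action pairs under $\pi_t$, and let $P_*$ be that of an optimal policy. Let $f_t^{(j)}$ follow the recursion of Lemma 3 with rate $\lambda_j$ and the mean reward of channel $j$. Lemma 1 gives $Q^{(j)}_t-f^{(j)}_t\to0$ almost surely, so it suffices to study $F_t=\sum_jf_t^{(j)}$.

Since $\|f^{(j)}_t\|_\infty\le HR_j$, we always have $\|F_t-Q^*\|_\infty\le2H$. Write $\bar r$ for the mean total reward. Vector inequalities below are coordinatewise.

**Overestimation.** Keep the matrices $P_t$, set every rate to one, and call the resulting sum $U_t$. Then $U_t-Q^*$ satisfies the recursion of Lemma 1 with input $\bar r+\gamma P_tQ^*-Q^*\le0$. Hence $U_t\le Q^*+o(1)$. Applying Lemma 3 to each channel gives

$$
F_t-Q^*\le\sqrt2\,H^{3/2}\ln\kappa+o(1).\tag{12}
$$

**Underestimation.** As in Fatemi and Tavakoli (2022), we add the channel updates and treat the result as perturbed Q-learning. Here the perturbation is the increment of a small sequence. Put $g_t=\sum_j(1-1/\lambda_j)f_t^{(j)}$, so that $\|g_t\|_\infty\le(\kappa-1)H$. The increment of $F_t-g_t=\sum_jf_t^{(j)}/\lambda_j$ is $\alpha_t(\bar r+\gamma P_tF_t-F_t)$.

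Greediness gives $P_tF_t\ge P_*F_t-o(1)$. With $B=\gamma P_*-I$ and $e_t=F_t-g_t-Q^*$, we obtain

$$
e_{t+1}\ge(I+\alpha_tB)e_t+\alpha_tBg_t-o(\alpha_t).
$$

The matrix $I+\alpha_tB$ is nonnegative with row sums $1-\alpha_t/H$. Unrolling gives

$$
e_t\ge\sum_{s<t}\alpha_s\prod_{s<i<t}(I+\alpha_iB)\,Bg_s-o(1).
$$

Put $\tau=\sum_{s<i<t}\alpha_i$. The product has norm at most $e^{-\tau/H}$. As $t\to\infty$, it differs from $e^{\tau B}$ by $o(1)$, uniformly for bounded $\tau$. By convergence of Riemann sums, the norm of the displayed sum has limit superior at most

$$
(\kappa-1)H\int_0^\infty\|e^{\tau B}B\|_\infty\,d\tau .
$$

With $\varphi_n(\tau)=e^{-\tau}\tau^n/n!$, we have $e^{\tau B}B=\sum_n\varphi_n'(\tau)(\gamma P_*)^n$. Also $\int|\varphi_0'|=1$, and $\int|\varphi_n'|=2\varphi_n(n)\le\sqrt{2/(\pi n)}$ for $n\ge1$. Since

$$
\sum_{n\ge1}\frac{\gamma^n}{\sqrt n}\le\int_0^\infty e^{-x/H}x^{-1/2}\,dx=\sqrt{\pi H},
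$$

the integral of $\|e^{\tau B}B\|_\infty$ is at most $1+\sqrt{2H}$. Adding $g_t$ back yields

$$
F_t-Q^*\ge-(\kappa-1)H\big(2+\sqrt{2H}\big)-o(1).\tag{13}
$$

Equations (12) and (13), together with the bound $2H$, prove the upper bound.

**Lower bound.** Apply Appendix B to a fastest and a slowest channel, with

$$
p=H(\tfrac38,\tfrac18),\qquad q=H(\tfrac18,\tfrac38).
$$

Then $\nu=1$ and $(d_1,d_2)=\frac H4(1,-1)$. For large $k$, the rewards of both channels lie in $[0,\frac12]$ and all other channels are zero, so the MDP is normalized.

Attach a new path of $m=\lceil H\rceil$ transitions leading to $s_1$, each paying $(1-\gamma)q$, and initialize its entries at $q$. This does not affect the ring. The first transition of this path has $Q^*=H/2$. In the notation of (9), its estimated total value is

$$
\frac H2+\frac{\gamma^mH}4(x^m_t-z^m_t).
$$

Consider the first step at least $m$ clock units after a pulse of $s_1$ begins. The input is zero for $Wk$ clock units before the pulse, and within $2\gamma^k$ of one for its first $4hk$ units. Along successive pulses the step sizes vanish, so the numbers of marks converge to Poisson variables. Thus $x^m_t-z^m_t$ approaches

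$$
\mathbb P\big(\mathrm{Poi}(m)\ge m\big)-\mathbb P\big(\mathrm{Poi}(m/\kappa)\ge m\big)=\int_{m/\kappa}^m\varphi_{m-1}(\tau)\,d\tau,
$$

up to an error that tends to zero as $k\to\infty$.

On $[m-\frac12\sqrt m,\,m]$, we have $\varphi_{m-1}(\tau)\ge e^{-1/4}\varphi_{m-1}(m)\ge1/(4\sqrt m)$. This follows from $\ln(1-a)\ge-a-a^2$ for $0\le a\le\frac12$ and from $m!\le e\,m^{m+1/2}e^{-m}$. The integral is therefore at least

$$
\tfrac14\min\big\{\sqrt m\,(1-1/\kappa),\tfrac12\big\}\ge\tfrac18\min\big\{(\kappa-1)\sqrt H,1\big\}.
$$

For $\gamma\ge\frac12$, we have $\gamma^m\ge\frac18$. The limit superior of the overestimate is thus at least $\mathcal E/256$, less an error that vanishes as $k\to\infty$. It exceeds $\mathcal E/300$ for large $k$.

Finally, give the first state of the new path a second action. It pays $(\frac14+\frac{\mathcal E}{400H},\frac14)$ and leads to an absorbing state with the same reward. Initialize both new entries at their true values. This action has total value $H/2+\mathcal E/400$ and is uniquely optimal, but the other action is greedy infinitely often. ∎

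### Proof of Lemma 3

Assume $R>0$. Drop the superscript, and put $\delta_t=r+\gamma P_tf_t-f_t$, $a_t=\lambda\alpha_t\le\frac12$, and $D_t=\lambda\,\partial f_t/\partial\lambda$. Squares and absolute values are taken coordinatewise. Differentiating the recursion gives

$$
|D_{t+1}|\le(1-a_t)|D_t|+a_t\big(\gamma P_t|D_t|+|\delta_t|\big).
$$

By Jensen's inequality, $(f_t+\delta_t)^2=\big((1-\gamma)Hr+\gamma P_tf_t\big)^2\le HR^2+\gamma P_t(f_t^2)$. Hence

$$
\begin{aligned}
f_{t+1}^2&=(1-a_t)f_t^2+a_t(f_t+\delta_t)^2-a_t(1-a_t)\delta_t^2\\
&\le(1-a_t)f_t^2+a_t\big(\gamma P_t(f_t^2)+HR^2-\tfrac12\delta_t^2\big).
\end{aligned}
$$

Let $c=R\sqrt{2H}$ and $\Theta_t=|D_t|+f_t^2/c$. Since $|\delta|-\delta^2/(2c)\le c/2$ and $HR^2/c=c/2$, the two inequalities combine to

$$
\Theta_{t+1}\le(1-a_t)\Theta_t+a_t(\gamma P_t\Theta_t+c).
$$

As $\Theta_0=0$, induction gives $|D_t|\le\Theta_t\le Hc=\sqrt2\,RH^{3/2}$. Integrating with respect to $\ln\lambda$ completes the proof. ∎
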